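\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\IC}{\mathsf{IC}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\cl}{\mathsf{c}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\row}{row}
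\DeclareMathOperator{\supp}{supp}

\title{An Optimal Lower Bound for the\\ Information Complexity of Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much must a learner reveal about its sample in order to learn a class of VC dimension $d$ over a domain of size $k$? Nachum, Shafer and Yehudayoff found classes for which the mutual information between the sample and the output is $\Omega(d\log\log(k/d))$ for every consistent and proper algorithm. They asked whether this is sharp, and whether the two assumptions on the algorithm can be removed.

For every $d\ge2$ we construct classes that require $\Omega(d\log(k/d))$ bits, which is optimal. The bound holds for every algorithm whose sample complexity is within a constant factor of the optimal order $d/\varepsilon$, even if it is randomized, improper and inconsistent. The main ingredient is a polynomial-size family of subspaces that has a Helly-type property and contains long unpredictable chains. We obtain it by iterating Behrend's sphere construction through Clifford algebras.
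\end{abstract}

\section{Introduction}

A learner that remembers little about its training set cannot overfit it. One way to measure what a learner $A$ remembers is the mutual information $\II(S;A(S))$ between its i.i.d.\ sample $S$ and its output. This quantity controls the gap between the empirical error and the true error \citep{XR,BMNSY}, so one would like to know how small it can be made for a given class.

The \emph{information complexity} $\IC(\cH)$ of a class $\cH$ is the number of bits that the best consistent and proper learner reveals, for the worst distribution and sample size (see Section~\ref{sec:prelim} for definitions). If $\cH$ has VC dimension $d\geq1$ and its domain has $k$ points, then the Sauer--Shelah lemma gives
\begin{equation}\label{eq:sauer}
\IC(\cH)\le\log|\cH|\le d\log(ek/d).
\end{equation}
The main theorem of \citet{NSY} provides classes with $\IC(\cH)=\Omega(d\log\log(k/d))$. That paper asks whether the bound is sharp, and whether it extends to PAC learners that need not be proper or consistent.

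We close the exponential gap, and we replace both assumptions by a bound on the sample complexity. Recall that $m$ examples suffice to learn any class of VC dimension $d$ with expected error $O(d/m)$, and that this is the optimal worst-case rate \citep{HLW}.

\begin{theorem}[\textbf{Lower bound for VC classes}]\label{thm:main}
There are classes $\cH_{k,d}\subseteq\{0,1\}^{[k]}$ with $\VC(\cH_{k,d})=d$, defined for all $2\le d\le k$, that have the following property. For every $\kappa\ge1$ there are $c>0$ and $n_0$, depending only on $\kappa$, such that if $k\ge n_0d$ and $A$ is any learning algorithm for $\cH_{k,d}$ with sample size $m\geq1$ and expected error at most $\min\{1/3,\,\kappa d/m\}$, then some realizable distribution $p$ satisfies
\[
\II_{S\sim p^m}(S;A(S))\ \ge\ c\,d\log(k/d).
\]
\end{theorem}

The order $d\log(k/d)$ cannot be improved. The majority vote of three consistent and proper learners, run on disjoint parts of the sample, has expected error $O(d/m)$ \citep{AHLZ}, and by \eqref{eq:sauer} it reveals at most $3d\log(ek/d)$ bits. Thus, on $\cH_{k,d}$, every learner with the optimal rate reveals a constant fraction of the number of bits needed to name a hypothesis.

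For the learners considered by \citet{NSY}, the proof determines the information complexity at every sample size from order $d$ upwards.

\begin{corollary}\label{cor:ic}
There is a universal constant $C_0$ such that $\IC_m(\cH_{k,d})=\Theta(d\log(k/d))$ whenever $d\ge2$ and $k,m\ge C_0d$.
\end{corollary}

The constant $c$ in Theorem~\ref{thm:main} is very small (see Section~\ref{sec:discussion}). For consistent and proper learners with samples larger than the domain, a much simpler argument gives the exact leading constant, and also covers $d=1$.

\begin{theorem}[\textbf{The leading constant}]\label{thm:constant}
Let $d\ge1$ and $k\ge4d$. The class of indicators of $d$-element subsets of $[k]$ has VC dimension $d$ and information complexity at least
$d\big(\log(k/d)-\log\log(k/d)-O(1)\big)$.
\end{theorem}

\subsection*{Related work}

\textbf{Proper learners.} \citet{BMNSY} proved the first lower bound, for thresholds. \citet{NSY} removed its dependence on $m$ and proved a direct sum theorem, which we adapt in Section~\ref{sec:sum}. Properness can also cost a logarithmic factor in sample complexity, because of a coupon collector effect \citep{BHMZ}, and \citet{HDMR} used this kind of obstruction to bound from below the conditional mutual information of proper learners. Theorem~\ref{thm:constant} rests on the same effect. We regard its order of magnitude as implicit in those works, and include it for the leading constant. That argument says nothing about improper learners, or about samples that are much smaller than the domain.

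\textbf{General learners.} \citet{LM} used Ramsey theory to show that thresholds cannot be learned with a bounded PAC-Bayes divergence. For fixed $m$, their bound grows essentially like the $(m+1)$-fold iterated logarithm of $k$. Mutual information is at most the expected divergence of the output distribution from any prior, so Theorem~\ref{thm:main} gives a bound of order $d\log(k/d)$ on that expectation, for a different class. In the other direction, \citet{PNG} showed that classes of finite Littlestone dimension can be learned with bounded information from sufficiently large samples. \citet{HW} showed that the optimal error rate is compatible with \emph{evaluated conditional} mutual information $O(d)$. By Theorem~\ref{thm:main}, ordinary mutual information can be larger by the full factor $\log(k/d)$.

\textbf{Differential privacy.} The work closest to ours in technique is that of \citet{ST}, who construct classes of VC dimension two that are hard to learn privately. They draw examples from the levels of a hidden chain in a family of sets. In that family, among any three sets some two have the same intersection as all three, and each member of the chain has many possible replacements. We use the same pattern, as well as their device of looking at the level where an element first enters the chain. Their basic family is an iterated power complex, whose size is exponentiated at every level. They also give a class whose size is triply exponential in $O(K\log K)$, where $K$ is the length of the chain. We need a different kind of size bound: for fixed $K$, the family must be \emph{polynomial} in the number of replacements. Lemma~\ref{lem:flags} provides this. For direct sums in private learning, see \citet{DS}.

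\textbf{Other tools.} Restricting a grid to a level set of a positive definite quadratic form is the idea of \citet{Behrend}. Encoding an isotropic subspace by the vectors it annihilates in a Clifford module is classical in the theory of spinors \citep{Chevalley}.

\subsection*{Proof Outline}

Most of the work is the case $d=2$, in Section~\ref{sec:cosets}. A concept is a vector $\gamma$, a domain point is a coset of a subspace, and the label says whether the coset contains $\gamma$. The examples are cosets of the members of a hidden chain $V_1\subseteq\dots\subseteq V_K$, where $K$ is much larger than the sample size. There are three steps.

First, we build a random chain in which no member can be guessed from the others with probability above $1/q$. All members come from a family of $q^{O(1)}$ subspaces whose cosets give a class of VC dimension at most two.

Second, we deal with linear tests. A learner could recognize positive examples by publishing a nonzero functional $\chi$ that vanishes on most of the chain, together with $\chi(\gamma)$. We repeatedly shrink the ambient space until vanishing on the chain is a rare event at some level, for every such $\chi$.

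Third, we use Fourier analysis to pass from linear tests to arbitrary hypotheses. This shows that an accurate learner reveals $\Omega(\log q)$ bits.

In Section~\ref{sec:sum} we prove a direct sum theorem that allows errors, and in Section~\ref{sec:vc} we apply it to $\lfloor d/2\rfloor$ copies of the class.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Standard notation}

Logarithms are to base two, and $[n]=\{1,\dots,n\}$. For a sequence $F=(F_1,\dots,F_K)$ and $J\subseteq[K]$, we write $F_J$ for the entries in $J$ and $F_{-J}$ for the others, and $F_{-j}=F_{-\{j\}}$. The row space of a matrix $M$ is $\row M$.

\subsubsection*{Information theory}

All random variables take finitely many values. We write $\HH$ for entropy, $\II$ for mutual information and $\KL$ for relative entropy. We use the chain rule and the data processing inequality freely.

\subsubsection*{Learning theory}

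Let $\cH\subseteq\{0,1\}^{\cX}$ with $\cX$ finite. For a distribution $p$ on $\cX\times\{0,1\}$, let $\err_p(h)=\Pr_{(x,y)\sim p}[h(x)\ne y]$. We call $p$ \emph{realizable} if $\err_p(h)=0$ for some $h\in\cH$. The VC dimension $\VC(\cH)$ is the largest size of a set on which $\cH$ realizes all labelings.

\begin{definition}
A \emph{learning algorithm} with sample size $m$ is a randomized map $A$ from sequences of $m$ examples to $\{0,1\}^{\cX}$. It has \emph{expected error at most $\varepsilon$} if $\E_{S\sim p^m}\err_p(A(S))\le\varepsilon$ for every realizable $p$. It is \emph{proper} if its output is in $\cH$, and \emph{consistent} if its output agrees with the sample whenever some member of $\cH$ does.
\end{definition}

The \emph{product} of classes on disjoint domains consists of all functions on the union whose restriction to each domain belongs to the corresponding class. A set is shattered by the product exactly when each of its parts is shattered, so VC dimensions add.

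\subsubsection*{Information complexity}

\begin{definition}[\citealp{NSY}]
Let $\IC_m(\cH)=\inf_A\sup_p\II_{S\sim p^m}(S;A(S))$, where $A$ ranges over consistent and proper algorithms with sample size $m$, and $p$ over realizable distributions. Let $\IC(\cH)=\sup_m\IC_m(\cH)$.
\end{definition}

\section{The Lower Bound for Cosets}\label{sec:cosets}

We begin with the classes used for $d=2$.

\begin{definition}
A family $\cV$ of subspaces of a vector space $Z$ is \emph{narrow} if among any three members, one contains the intersection of the other two. For finite $Z$, the \emph{coset class} of $\cV$ has as its domain all cosets in $Z$ of members of $\cV$. It consists of the zero function and the functions $\phi_\gamma(x)=\one[\gamma\in x]$ for $\gamma\in Z$.
\end{definition}

\begin{lemma}\label{lem:vc}
The coset class of a narrow family has VC dimension at most two.
\end{lemma}

\begin{proof}
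Three shattered cosets can all be labeled $1$, so they have a common point $\gamma$ and are translates by $\gamma$ of three members of $\cV$. One of them therefore contains the intersection of the other two. It cannot be labeled $0$ while the other two are labeled $1$.
\end{proof}

We state the lower bound in an averaged form, which is convenient for the direct sum.

\begin{definition}
Let $\xi>0$. A class is \emph{$(s,\xi)$-hard} if there is a random realizable distribution $p$ such that every learning algorithm $A$ with sample size $m\in\{0,\dots,s\}$ satisfies
\[
\E_p\,\II_{S\sim p^m}(S;A(S))\ \ge\ \xi\cdot\Big(0.45-\E_p\,\E_{S\sim p^m}\err_p(A(S))\Big).
\]
\end{definition}

Hardness is preserved when $\xi$ decreases, and when points or functions are added to the class.

\begin{theorem}[\textbf{Lower bound for cosets}]\label{thm:cosets}
For every integer $s\ge1$ there are $c_s>0$ and $n_s\geq2$ such that for every $n\ge n_s$, some class on $n$ points contains the zero function, has VC dimension at most two, and is $(s,c_s\log n)$-hard.
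\end{theorem}

The theorem follows from three lemmas. The proofs are in Appendix~\ref{app:proofs}. The first lemma supplies the hidden chain, whose members are given as kernels of matrices.

\begin{definition}
Let $\FF$ be a field. A \emph{flag system} of length $K$ and thickness $q$ over $\FF$ consists of a finite set $\cM$ of integer matrices, all with the same number $D$ of columns, and a Markov chain $F=(F_1,\dots,F_K)$ with values in $\cM$. The sequences in the support of $F$ are called \emph{flags}. Writing $W_j=\ker F_j\subseteq\FF^D$ and $W_0=0$, we require the following.
\begin{enumerate}[label=(F\arabic*)]
\item Every flag satisfies $0\ne W_1\subseteq\dots\subseteq W_K$.
\item The kernels of the matrices in $\cM$ form a narrow family.
\item If two flags $F,\tilde F$ differ exactly in position $j$, then $W_j\cap\tilde W_j=W_{j-1}$.
\item For every $j$ and every function $g$, we have $\Pr[g(F_{-j})=F_j]\le1/q$.
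\end{enumerate}
\end{definition}

\begin{lemma}[\textbf{Flags}]\label{lem:flags}
For every $K$ there is $C$ such that for every integer $q\ge2$ there are a prime $\ell\in[q,q^C]$ and a flag system of length $K$ and thickness $q$ over $\FF_\ell$, with $D\le C$ and $|\cM|\le q^C$.
\end{lemma}

Let $\mu_0$ denote the law of this Markov chain. The second lemma rules out linear tests.

\begin{lemma}[\textbf{Pruning}]\label{lem:prune}
For all integers $K,\theta\ge1$ there is $C'$ such that the following holds for all large $q$. There are a subspace $Z\subseteq\FF_\ell^D$, a number $0<\delta\le q^{-1/C'}$ and a distribution $\mu$ on flags such that, with $V_j=W_j\cap Z$ and $\lambda=\delta^\theta$:
\begin{enumerate}[label=(P\arabic*)]
\item $\mu(F_j\mid F_{-j})\le\mu_0(F_j\mid F_{-j})/\delta$ for all $F\in\supp\mu$ and all $j$.
\item $\mu(V_K=Z)\le Kq^{-1/4}$.
\item For every nonzero linear functional $\chi$ on $Z$, the set of $F\in\supp\mu$ for which $\chi$ vanishes on $V_1$ can be partitioned into sets $R_{\chi,1},\dots,R_{\chi,K}$ such that $\mu(R_{\chi,j}\mid F_{-j})\le\lambda$ for all $j$ and all values of $F_{-j}$.
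\end{enumerate}
\end{lemma}

The third lemma concerns a hypothesis that is computed from some levels of the chain and tested on another level. If it can tell the coset containing $\gamma$ from a random coset, then it carries information about individual levels.

\begin{lemma}[\textbf{Advantage costs information}]\label{lem:adv}
In the setting of Lemma~\ref{lem:prune}, let $J\subseteq[K]$ contain no two consecutive integers, and let $t\in[K]\setminus J$. Draw $F\sim\mu$ and, independently, a uniform $\gamma\in Z$. Let $h$ be a random Boolean function on cosets. Assume that its conditional law given $(F,\gamma)$ depends only on $(F_J,\gamma)$, and does not change when an element of $V_1$ is added to $\gamma$. Put
\[
\sigma=\sum_{j\in J}\II(h;F_j\mid F_{-j},\gamma).
\]
Then, for a uniform $\gamma'\in Z$ that is independent of everything else,
\[
\E\big[h(\gamma+V_t)-h(\gamma'+V_t)\big]\ \le\ \frac{8\sigma}{\log(1/\lambda)}+\frac{4|J|}{\theta}+o(1).
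\]
The last term depends only on $K,\theta,q$, and tends to zero as $q\to\infty$.
\end{lemma}

\section{The Direct Sum}\label{sec:sum}

\citet{NSY} showed that the information revealed about the factors of a product class adds up. We combine their inequality with two observations. Hardness is a linear constraint on information and error, so it can be averaged over the factors even when the learner is inaccurate on some of them. Also, placing most of the probability on one fixed example turns a large sample into a small one.

\begin{theorem}[\textbf{Direct sum}]\label{thm:sum}
Let $\cH$ be the product of $r$ classes that are $(s,\xi)$-hard and of one further class, all of whose functions vanish at a point $x_0$. There is a random realizable distribution $\bar p$ with the following property. Let $0<w\le1$ and $mw\le sr/100$, and put $p=w\bar p+(1-w)\one_{(x_0,0)}$. Then $p$ is realizable, and every learning algorithm $A$ with sample size $m$ satisfies
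\[
\E_{\bar p}\,\II_{S\sim p^m}(S;A(S))\ \ge\ r\xi\cdot\Big(0.44-\E_{\bar p}\,\E_{S\sim p^m}\err_{\bar p}(A(S))\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sum}.

\section{The Lower Bound for VC Classes}\label{sec:vc}

We first merge the classes of Theorem~\ref{thm:cosets}, so that one class serves all values of $\kappa$.

\begin{definition}
Let $n\geq0$. For each $s\ge1$ with $\lfloor n/2^s\rfloor\ge n_s$, take the class of Theorem~\ref{thm:cosets} with parameter $s$ on $\lfloor n/2^s\rfloor$ points. Place these classes on disjoint parts of $[n]$, and extend their functions by zero. Let $\cG_n$ consist of all these functions and the zero function.
\end{definition}

A nonempty shattered set lies inside one part, because it must admit the all-ones labeling. Hence $\VC(\cG_n)\le2$.

\begin{definition}
For $2\le d\le k$, let $r=\lfloor d/2\rfloor$ and $n=\lfloor k/d\rfloor-1$. The class $\cH_{k,d}$ is the product of $r$ copies of $\cG_n$, the class of all functions on $d-r\,\VC(\cG_n)$ further points, and the zero function on the remaining points of $[k]$.
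\end{definition}

This class has VC dimension $d$. The copies of $\cG_n$ and the further points occupy at most $(k-d)/2+d$ points. So for $k>d$ there is a point $x_0$ at which the whole class vanishes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s=\lceil900\kappa\rceil$. If $k/d$ is large enough in terms of $\kappa$, then $\lfloor n/2^s\rfloor\ge\max\{n_s,\sqrt{k/d}\}$, so $\cG_n$ is $(s,\xi)$-hard with $\xi=\frac12c_s\log(k/d)$. Since $d\le3r$, we have $3\kappa d\le sr/100$. Theorem~\ref{thm:sum} therefore gives, for $0<w\leq1$,
\begin{equation}\label{eq:final}
mw\le3\kappa d\quad\text{and}\quad\E\err_{\bar p}(A(S))\le\frac13
\qquad\Longrightarrow\qquad
\E_{\bar p}\,\II(S;A(S))\ge\frac{r\xi}{10}\ge\frac{c_s}{60}\,d\log\frac kd .
\end{equation}
Let $\varepsilon=\min\{1/3,\kappa d/m\}$ and take $w=3\varepsilon$. Both conditions in \eqref{eq:final} hold, since $\err_p\ge w\err_{\bar p}$. Some value of $p$ has information at least the average.
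\end{proof}

The same proof covers PAC learners that only guarantee $\Pr[\err_p(A(S))>\varepsilon/2]\le1/6$, because then $\E\err_{\bar p}(A(S))\le1/6+1/6$.

\begin{proof}[Proof of Corollary~\ref{cor:ic}]
The upper bound is \eqref{eq:sauer}. By \citet{BEHW}, there is a universal $C_1\geq20$ such that, with probability at least $0.9$ over $C_1d$ or more i.i.d.\ realizable examples, every consistent member of a class of VC dimension $d$ has error at most $0.1$. Take $\kappa=C_1$ and $C_0=\max\{2C_1,n_0(\kappa)\}$, and put $w=2C_1d/m$. The number of examples drawn from $\bar p$ is binomial with mean $2C_1d$. By Chebyshev's inequality it is at least $C_1d$ with probability at least $0.9$. Every consistent and proper $A$ thus has $\E\err_{\bar p}(A(S))\le0.3$, and \eqref{eq:final} applies.
\end{proof}

\section{Discussion and Directions for Further Work}\label{sec:discussion}

Some restriction on the sample size is necessary in Theorem~\ref{thm:main}. For $m$ at least a large multiple of $\log|\cH|$, the exponential mechanism learns $\cH$ to constant error with privacy parameter $\eta=O(\log|\cH|/m)$ \citep{KLNRS}. An $\eta$-differentially private algorithm reveals $O(\eta^2m)$ bits about an i.i.d.\ sample \citep{BS}. So at constant error, $O(\log^2|\cH|/m)$ bits suffice.

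We have not determined the trade-off between these two regimes. Each level in Lemma~\ref{lem:flags} exponentiates the dimension, so our bounds on $1/c$ and $n_0$ are towers of height $O(\kappa^2)$. The theorem is sharp for each fixed $\kappa$, but it says nothing when $\kappa$ grows like, say, $\log\log k$. Can $1/c$ be exponential, or even polynomial, in $\kappa$?

Theorem~\ref{thm:main} also requires $d\ge2$, and its classes are built for the purpose. It does not improve the known bounds for thresholds. It would be interesting to know whether any familiar geometric class forces improper learners to reveal $\Omega(d\log(k/d))$ bits.

\begin{thebibliography}{99}

\bibitem[Aden-Ali et~al.(2024)]{AHLZ}
I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen and N.~Zhivotovskiy. Majority-of-three: The simplest optimal learner? In \emph{COLT}, 2024.

\bibitem[Bassily et~al.(2018)]{BMNSY}
R.~Bassily, S.~Moran, I.~Nachum, J.~Shafer and A.~Yehudayoff. Learners that use little information. In \emph{ALT}, 2018. arXiv:1710.05233.

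\bibitem[Behrend(1946)]{Behrend}
F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 32:331--332, 1946.

\bibitem[Blumer et~al.(1989)]{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36:929--965, 1989.

\bibitem[Bousquet et~al.(2020)]{BHMZ}
O.~Bousquet, S.~Hanneke, S.~Moran and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem[Bun and Steinke(2016)]{BS}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[Chevalley(1954)]{Chevalley}
C.~Chevalley. \emph{The Algebraic Theory of Spinors}. Columbia University Press, 1954.

\bibitem[Dharangutte and Sanyal(2026)]{DS}
P.~Dharangutte and A.~Sanyal. New lower bounds for private PAC learning. arXiv:2610.41980, 2026.

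\bibitem[Haghifam et~al.(2020)]{HDMR}
M.~Haghifam, G.~K. Dziugaite, S.~Moran and D.~M. Roy. On the information complexity of proper learners for VC classes in the realizable case. arXiv:2011.02970, 2020.

\bibitem[Hanneke and Wang(2026)]{HW}
S.~Hanneke and J.~Wang. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.

\bibitem[Haussler et~al.(1994)]{HLW}
D.~Haussler, N.~Littlestone and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.}, 115:248--292, 1994.

\bibitem[Kasiviswanathan et~al.(2011)]{KLNRS}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40:793--826, 2011.

\bibitem[Livni and Moran(2020)]{LM}
R.~Livni and S.~Moran. A limitation of the PAC-Bayes framework. In \emph{NeurIPS}, 2020. arXiv:2006.13508.

\bibitem[Nachum et~al.(2018)]{NSY}
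I.~Nachum, J.~Shafer and A.~Yehudayoff. A direct sum result for the information complexity of learning. In \emph{COLT}, 2018. arXiv:1804.05474.

\bibitem[Pradeep et~al.(2022)]{PNG}
A.~Pradeep, I.~Nachum and M.~Gastpar. Finite Littlestone dimension implies finite information complexity. arXiv:2206.13257, 2022.

\bibitem[Stemmer and Tsfadia(2026)]{ST}
U.~Stemmer and E.~Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.

\bibitem[Xu and Raginsky(2017)]{XR}
A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In \emph{NeurIPS}, 2017.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Flags}

\begin{proof}[Proof of Lemma~\ref{lem:flags}]
In this proof, implied constants depend only on $K$. We first construct, by induction on $K$, a flag system over $\R$ whose matrices have $O(1)$ rows and columns, and integer entries of absolute value $q^{O(1)}$. There are only $q^{O(1)}$ such matrices.

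For $K=1$, let $\cM$ consist of the $1\times2$ matrices $(z,-1)$ with $z\in[q]$, and let $F_1$ be uniform. The kernels are distinct lines, so (F1)--(F4) hold.

Now take a system $(\cM,F)$ of length $K$ with $D$ columns. Add the $D\times D$ identity matrix to $\cM$ and call it $F_0$. Its kernel is $W_0=0$, and (F2) is preserved. We construct a system of length $K+1$.

\medskip\noindent\emph{Fixing a Gram matrix.}
By Cramer's rule there is an integer $P=q^{O(1)}$ such that, for every flag, $W_1$ contains a nonzero integer vector $u$ with $\|u\|_\infty\le P$. Put
\[
N=6D^2+2,\qquad L=\max\{(DP)^2,N,q\}.
\]
Let $\Gamma$ be uniform in $[L]^{N\times D}$ and independent of $F$. The matrix $G=\Gamma^\top\Gamma$ has entries in $[L^3]$, so it takes at most $L^{3D^2}$ values.

Fix $F$, and with it $u$. For $v\in[L]^D$, adding $u$ to $v$ does not change $F_1v$. So every value of $F_1v$ is attained at some $v\in[L]^D$ with $v+u\notin[L]^D$, and there are at most $DPL^{D-1}$ such points. Applying this to each row of $\Gamma$ shows that $\Gamma F_1^\top$ takes at most $(DPL^{D-1})^N$ values. Consequently, any function of $(F,\Gamma F_1^\top,G)$ equals $\Gamma$ with probability at most
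\[
\frac{(DPL^{D-1})^N\,L^{3D^2}}{L^{ND}}\le L^{-N/2+3D^2}=\frac1L\le\frac1q .
\]
Hence there is a value of $G$ such that, conditioned on it,
\begin{equation}\label{eq:guess}
\Pr\big[g(F,\Gamma F_1^\top)=\Gamma\big]\le1/q\qquad\text{for every function }g.
\end{equation}
Fix this $G$. From now on $\Gamma$ is uniform among the matrices in $[L]^{N\times D}$ with $\Gamma^\top\Gamma=G$. It is still independent of $F$.

\medskip\noindent\emph{The Clifford action.}
Define a symmetric bilinear form on $\R^D\oplus\R^N$ by
\[
B\big((a,v),(a',v')\big)=a^\top Ga'-v^\top v' .
\]
Call a subspace $E$ \emph{isotropic} if $B$ vanishes on $E\times E$. The graph $\{(a,\Gamma a):a\in\R^D\}$ of each $\Gamma$ is isotropic. Since $B((0,v),(0,v))=-\|v\|_2^2$,
\begin{equation}\label{eq:inj}
\text{the projection to $\R^D$ is injective on every isotropic subspace.}
\end{equation}
Let $\Lambda$ be the exterior algebra of $\R^{D+N}$, with its standard basis of $2^{D+N}$ elements. For $e\in\R^{D+N}$ define an operator on $\Lambda$ by
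\[
\cl(e)(e_1\wedge\dots\wedge e_i)=e\wedge e_1\wedge\dots\wedge e_i+\sum_{j=1}^i(-1)^{j-1}B(e,e_j)\,e_1\wedge\dots\wedge\widehat{e_j}\wedge\dots\wedge e_i ,
\]
where the hat marks an omitted factor. The map $\cl$ is linear, and $\cl(e)1=e$. The operator $\cl(e)$ is the sum of a wedge and a contraction. Two wedges anticommute, two contractions anticommute, and the anticommutator of the wedge with $e$ and the contraction with $e'$ is $B(e,e')\,\mathrm{Id}$. Thus
\[
\cl(e)\cl(e')+\cl(e')\cl(e)=2B(e,e')\,\mathrm{Id}.
\]
For a subspace $E$, let $\cN(E)=\bigcap_{e\in E}\ker\cl(e)$. Linearity and the last identity give
\begin{equation}\label{eq:null}
\cN(E)\cap\cN(E')=\cN(E+E'),\qquad\qquad\cN(E)\ne0\ \Longrightarrow\ E\text{ is isotropic}.
\end{equation}

\medskip\noindent\emph{The new system.}
For $M\in\cM$, let $[M,\Gamma]$ be obtained by stacking the matrices of $\cl(a,\Gamma a)$ as $a$ runs through the rows of $M$. It has $O(1)$ rows and columns, and integer entries of absolute value $q^{O(1)}$. Its kernel is $\cN(E(M,\Gamma))$, where
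\[
E(M,\Gamma)=\{(a,\Gamma a):a\in\row M\}.
\]
Since $\cl(e)1=e$, the matrix $[M,\Gamma]$ and the pair $(M,\Gamma M^\top)$ determine each other. Let $\cM'$ be the set of all the matrices $[M,\Gamma]$, and put
\[
F'_{j+1}=[F_j,\Gamma]\qquad(j=0,\dots,K).
\]
In particular, $F'_1$ and $\Gamma$ determine each other. We check the required properties.

\begin{description}[leftmargin=1.5em,font=\normalfont\itshape]
\item[Markov property.] Let $1\leq j<K$. Given $F_j$, the sequence $F_{>j}$ is independent of $(\Gamma,F_{<j})$. This remains true if we also condition on $\Gamma F_j^\top$, that is, if we condition on $F'_{j+1}$. The entries of $F'$ before position $j+1$ are functions of $(\Gamma,F_{<j})$. The later entries are functions of $F_{>j}$ and $F'_{j+1}$, because $\row F_i\subseteq\row F_j$ for $i>j$.

\item[(F1).] The spaces $E(F_j,\Gamma)$ decrease with $j$, so the kernels increase. If $e_1,\dots,e_D$ is a basis of the isotropic space $E(F_0,\Gamma)$, then $e_1\wedge\dots\wedge e_D$ is a nonzero element of $\ker F'_1$.

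\item[(F2).] Let $E_i=E(M_i,\Gamma_i)$ for $i=1,2,3$. If two of the spaces $\cN(E_i)$ intersect trivially, then the third contains their intersection. Otherwise, by \eqref{eq:null}, each $E_i+E_{i'}$ is isotropic, and so $E=E_1+E_2+E_3$ is isotropic. By (F2) for $\cM$ we may number the matrices so that $\row M_3\subseteq\row M_1+\row M_2$. Then $E$ and its subspace $E_1+E_2$ have the same projection to $\R^D$. By \eqref{eq:inj} they are equal, so $\cN(E_1)\cap\cN(E_2)\subseteq\cN(E_3)$.

\item[(F3).] Consider two new flags, arising from $(F,\Gamma)$ and $(\tilde F,\tilde\Gamma)$. If they differ exactly in position $1$, then $\Gamma\ne\tilde\Gamma$, and the sum of the two graphs does not project injectively. By \eqref{eq:inj} and \eqref{eq:null} the two kernels intersect trivially. If they differ exactly in position $j+1\ge2$, then $\Gamma=\tilde\Gamma$, and $F,\tilde F$ differ exactly in position $j$. By induction, $\row F_j+\row\tilde F_j=\row F_{j-1}$. Hence $E(F_j,\Gamma)+E(\tilde F_j,\Gamma)=E(F_{j-1},\Gamma)$, and the two kernels intersect in $\ker F'_j$.

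\item[(F4).] The sequence $F'_{-1}$ is a function of $(F,\Gamma F_1^\top)$, so position $1$ is covered by \eqref{eq:guess}. For $j\ge1$, the sequence $F'_{-(j+1)}$ is a function of $(F_{-j},\Gamma)$, and $F'_{j+1}$ determines $F_j$. As $\Gamma$ is independent of $F$, the induction hypothesis applies.
\end{description}

\noindent\emph{Reduction modulo a prime.}
Properties (F1)--(F3) are statements about the ranks of matrices obtained by stacking at most three members of $\cM$. All minors of these stacks have absolute value $q^{O(1)}$. By Bertrand's postulate there is a prime $\ell=q^{O(1)}$ that exceeds $q$ and all these absolute values. The ranks over $\FF_\ell$ then equal the ranks over $\R$. The Markov property and (F4) do not involve the field.
\end{proof}

\subsection{Pruning}

Call a set $R$ of flags \emph{$\delta$-dense} if it is nonempty and $\mu_0(R\mid F_{-j})\ge\delta$ for every $F\in R$ and every $j$. By Claim~\ref{clm:peel}, a set with no $\delta$-dense subset can be partitioned into sets $R_1,\dots,R_K$ with $\mu_0(R_j\mid F_{-j})<\delta$ everywhere. In particular, it has measure less than $K\delta$.

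\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Define $\delta_0>\dots>\delta_D$ by $\delta_D=q^{-1/4}$ and $\delta_{i+1}=\delta_i^{\theta+1}$. Then $\delta_0\le q^{-1/C'}$ for $C'=4(\theta+1)^C$.

Call a flag \emph{light} if $\mu_0(F_j\mid F_{-j})\le q^{-1/2}$ for all $j$. By (F4), the expectation of $\mu_0(F_j\mid F_{-j})$ under $\mu_0$ is at most $1/q$. By Markov's inequality the light flags have measure at least $1-Kq^{-1/2}$. For large $q$ this exceeds $K\delta_0$, so they contain a $\delta_0$-dense subset.

Call a subspace $Z\subseteq\FF_\ell^D$ of codimension $i$ \emph{viable} if the light flags with $W_1\cap Z\ne0$ contain a $\delta_i$-dense subset. The whole space is viable, and the zero space is not. Choose a viable $Z$ of least dimension. Let $i<D$ be its codimension, let $\delta=\delta_i$, let $R$ be the corresponding $\delta$-dense set, and let $\mu=\mu_0(\,\cdot\mid R)$.

For $F\in R$ we have $\mu(F_j\mid F_{-j})=\mu_0(F_j\mid F_{-j})/\mu_0(R\mid F_{-j})$, which gives (P1).

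For (P2), fix a nonzero $z\in Z$. If $V_K=Z$, then $z\in W_j\setminus W_{j-1}$ for some $j$. Given $F_{-j}$, property (F3) allows at most one value of $F_j$ for which this happens. By (P1) and lightness, that value has conditional probability at most $q^{-1/2}/\delta\le q^{-1/4}$ under $\mu$. Now sum over $j$.

For (P3), suppose that $F\in R$ and that $\chi$ vanishes on $V_1$. Then $F$ is light and $W_1\cap\ker\chi=V_1\ne0$. The space $\ker\chi\subset Z$ has codimension $i+1$ in $\FF_\ell^D$ and is not viable, so the set of these flags has no $\delta_{i+1}$-dense subset. Claim~\ref{clm:peel} partitions it into sets $R_{\chi,j}$ with $\mu_0(R_{\chi,j}\mid F_{-j})<\delta^{\theta+1}$. By (P1), $\mu(R_{\chi,j}\mid F_{-j})\le\delta^\theta$.
\end{proof}

\subsection{Advantage Costs Information}

For a function $\alpha$ on $Z$ and a linear functional $\chi$ on $Z$, let $\hat\alpha(\chi)=\E_\gamma\,\alpha(\gamma)e^{-2\pi\mathrm{i}\chi(\gamma)/\ell}$. For real functions, Parseval's identity reads $\E_\gamma\alpha\beta=\sum_\chi\hat\alpha(\chi)\overline{\hat\beta(\chi)}$. If $\alpha$ is invariant under translation by $V_1$, then $\hat\alpha(\chi)=0$ unless $\chi$ vanishes on $V_1$. So for $F\in\supp\mu$, and real functions $\alpha,\beta$ at least one of which is $V_1$-invariant, (P3) gives
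\begin{equation}\label{eq:split}
\E_\gamma\,\alpha\beta=\hat\alpha(0)\hat\beta(0)+\sum_{j=1}^K\langle\alpha,\beta\rangle_{j},
\qquad\text{where}\quad
\langle\alpha,\beta\rangle_{j}=\sum_{\chi\ne0}\one[F\in R_{\chi,j}]\,\hat\alpha(\chi)\overline{\hat\beta(\chi)} .
\end{equation}
Our functions will also depend on $F$. If $\alpha$ depends on $F$ only through $F_{-j}$, then (P3) also gives
\begin{equation}\label{eq:small}
\E\Big[\sum_{\chi\ne0}\one[F\in R_{\chi,j}]\,|\hat\alpha(\chi)|^2\ \Big|\ F_{-j}\Big]\le\lambda\,\E_\gamma\alpha^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:adv}]
Let $\sigma_j=\II(h;F_j\mid F_{-j},\gamma)$. This is zero for $j\notin J$, so $\sigma=\sum_{j=1}^K\sigma_j$. For each possible value of $h$ write
\[
f_h=\Pr[h\mid F_J,\gamma],\qquad a_h=\E_\gamma f_h=\Pr[h\mid F],\qquad b_h=\Pr[h\mid F_{-J},\gamma].
\]
Note that $a_h$ depends only on $F_J$. Probabilities and expectations without a subscript refer to the joint law of $(F,\gamma,h)$.

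\medskip\noindent\emph{Step 1: from single levels to all the levels in $J$.}
Let $\sigma_J=\II(h;F_J\mid F_{-J},\gamma)$. We claim that
\begin{equation}\label{eq:joint}
\sigma_J\le\sigma+|J|\log(1/\delta).
\end{equation}
Since $\mu_0$ is a Markov chain, $\mu_0(\,\cdot\mid F_{-j})$ depends only on the entries adjacent to position $j$. For $j\in J$ it is therefore determined by $F_{-J}$. Nonnegativity of relative entropy, followed by (P1), gives
\[
\HH(F_J\mid F_{-J})\le\sum_{j\in J}\E\log\frac1{\mu_0(F_j\mid F_{-j})}\le\sum_{j\in J}\HH(F_j\mid F_{-j})+|J|\log\frac1\delta .
\]
These entropies do not change if we also condition on $\gamma$. By the chain rule,
\[
\HH(F_J\mid F_{-J},\gamma,h)\ge\sum_{j\in J}\HH(F_j\mid F_{-j},\gamma,h).
\]
Subtracting proves \eqref{eq:joint}.

\medskip\noindent\emph{Step 2: $h$ rarely says much about $\gamma$.}
Let $\mathcal B$ be the event $f_h>\lambda^{-1/2}a_h$. Put
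\[
\alpha_h=\sqrt{f_h}\cdot\one[f_h>\lambda^{-1/2}a_h],\qquad\beta_h=\sqrt{b_h}.
\]
The function $\alpha_h$ is $V_1$-invariant and depends only on $(F_J,\gamma)$, while $\beta_h$ depends only on $(F_{-J},\gamma)$. Also $\sum_h\alpha_h^2\le1$ and $\sum_h\beta_h^2=1$ pointwise. We apply \eqref{eq:split} to these functions, sum over $h$, and average over $F$.

If $a_h=0$ then $\alpha_h=0$, and otherwise $\alpha_h\le\lambda^{1/4}f_h/\sqrt{a_h}$. Thus $\hat\alpha_h(0)\le\lambda^{1/4}\sqrt{a_h}$, and Cauchy--Schwarz gives $\sum_h\hat\alpha_h(0)\hat\beta_h(0)\le\lambda^{1/4}$. For $j\notin J$ the function $\alpha_h$ does not depend on $F_j$, so Cauchy--Schwarz and \eqref{eq:small} give
\[
\sum_h\E_F\big|\langle\alpha_h,\beta_h\rangle_j\big|\le\Big(\lambda\sum_h\E_{F,\gamma}\alpha_h^2\Big)^{1/2}\Big(\sum_h\E_{F,\gamma}\beta_h^2\Big)^{1/2}\le\lambda^{1/2}.
\]
For $j\in J$ the same bound holds, with the roles of $\alpha_h$ and $\beta_h$ exchanged. Altogether,
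\[
\E\Big[\one_{\mathcal B}\sqrt{b_h/f_h}\Big]=\sum_h\E_{F,\gamma}\,\alpha_h\beta_h\le(K+1)\lambda^{1/4}.
\]
So the probability that $\mathcal B$ occurs and $b_h\ge\lambda^{1/4}f_h$ is at most $(K+1)\lambda^{1/8}$.

If $h$ were drawn with probabilities $b_h$ instead of $f_h$, the event $b_h<\lambda^{1/4}f_h$ would have probability at most $\lambda^{1/4}$. The relative entropy of the true joint law with respect to this one is $\sigma_J$. By Claim~\ref{clm:fano},
\begin{equation}\label{eq:bad}
\Pr[\mathcal B]\le(K+1)\lambda^{1/8}+\frac{4(\sigma_J+1)}{\log(1/\lambda)} .
\end{equation}

\medskip\noindent\emph{Step 3: outside $\mathcal B$ there is little advantage.}
Put
\[
g_h=h(\gamma+V_t)-\E_{\gamma'}h(\gamma'+V_t),\qquad
\rho_h=\frac{f_h}{a_h}\cdot\one[f_h\le\lambda^{-1/2}a_h],\qquad
y_h(F)=\E_\gamma\,\rho_hg_h,
\]
with $\rho_h=0$ if $a_h=0$. We have $|g_h|\le1$, $\E_\gamma\rho_h\le1$ and $\E_\gamma\rho_h^2\le\lambda^{-1/2}$. In particular $|y_h|\le1$. The quantity to be bounded in the lemma is
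\begin{equation}\label{eq:advsplit}
\E[g_h]\le\Pr[\mathcal B]+\E_F\sum_ha_h\,y_h(F)=\Pr[\mathcal B]+\E[y_h(F)].
\end{equation}
The function $g_h$ is $V_1$-invariant and $\hat g_h(0)=0$. Hence $y_h=\sum_j\langle\rho_h,g_h\rangle_j$ by \eqref{eq:split}.

Fix $j$, $h$ and $F_{-j}$. If $j\ne t$ then $g_h$ does not depend on $F_j$. If $j=t$ then $\rho_h$ does not depend on $F_j$, since $t\notin J$. In both cases, Cauchy--Schwarz and \eqref{eq:small} give
\[
\E_{F_j\sim\mu(\cdot\mid F_{-j})}\big|\langle\rho_h,g_h\rangle_j\big|^2\le\lambda\cdot\lambda^{-1/2}=\lambda^{1/2}.
\]
So if $F_j$ and $h$ were independent given $F_{-j}$, the event $|\langle\rho_h,g_h\rangle_j|>\lambda^{1/8}$ would have probability at most $\lambda^{1/4}$. The relative entropy of the true law of $(F,h)$ with respect to this one is
\[
\II(h;F_j\mid F_{-j})\le\II(h,\gamma;F_j\mid F_{-j})=\sigma_j .
\]
By Claim~\ref{clm:fano}, the true probability of the event is at most $4(\sigma_j+1)/\log(1/\lambda)$. If none of these $K$ events occurs, then $|y_h|\le K\lambda^{1/8}$. Therefore
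\begin{equation}\label{eq:y}
\E[y_h(F)]\le K\lambda^{1/8}+\frac{4(\sigma+K)}{\log(1/\lambda)} .
\end{equation}

Combining \eqref{eq:joint}--\eqref{eq:y} with $\log(1/\lambda)=\theta\log(1/\delta)$ yields
\[
\E[g_h]\le\frac{8\sigma}{\log(1/\lambda)}+\frac{4|J|}\theta+(2K+1)\lambda^{1/8}+\frac{4(K+1)}{\log(1/\lambda)} .
\]
The last two terms tend to zero, because $\lambda\le q^{-1/C'}$.
\end{proof}

\subsection{Lower Bound for Cosets}

\begin{proof}[Proof of Theorem~\ref{thm:cosets}]
Take $K=100s^2$ and $\theta=100s$. Apply Lemmas~\ref{lem:flags} and~\ref{lem:prune} with $q=\lfloor n^{1/(C+C^2)}\rfloor$, where $n$ is large. The family $\{Z\cap\ker M:M\in\cM\}$ is narrow, so its coset class has VC dimension at most two by Lemma~\ref{lem:vc}. Its domain has at most $|\cM|\ell^D\le n$ points. We pad the domain to $n$ points, extending all functions by zero.

\medskip\noindent\emph{The random distribution.}
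Draw independently $F\sim\mu$, a uniform $\gamma\in Z$ and a uniform $j\in[K]$. The distribution $p$ depends only on $(j,F_{-j},\gamma)$, and it generates an example as follows.
\begin{enumerate}
\item Choose a uniform level $t\in[K]$.
\item If $t\ne j$, let $V=V_t$. If $t=j$, draw a fresh matrix $M\sim\mu(\,\cdot\mid F_{-j})$ and let $V=Z\cap\ker M$.
\item With probability $1/2$ let $x=\gamma+V$, and otherwise let $x$ be a uniform coset of $V$ in $Z$. Output $(x,\phi_\gamma(x))$.
\end{enumerate}
This distribution is realized by $\phi_\gamma$.

Let $A$ have sample size $m\le s$, and let $h=A(S)$. Let $\tau\in[K]^m$ list the levels of the training examples, and let $J$ be the set of its entries. Call $\tau$ \emph{spread} if its entries differ pairwise by at least two.

Fix a spread $\tau$. Level $j$ is used at most once, so we may take the fresh matrix to be $F_j$ itself without changing the joint law of $p$ and $S$. Every example of level $t$ is then generated from $V_t$. The resulting law of $(F,\gamma,h)$ does not depend on $j$. It satisfies the assumptions of Lemma~\ref{lem:adv}, because the law of an example of level $t$ depends only on the coset $\gamma+V_t$, and $V_1\subseteq V_t$. Let $\sigma(\tau)$ be the quantity $\sigma$ of that lemma, and put $\sigma(\tau)=0$ if $\tau$ is not spread.

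\medskip\noindent\emph{Information.}
Fix $p$, and let $Y$ consist of all the random choices made in generating $S$. Since $S$ is a function of $Y$ and $h$ depends on $Y$ only through $S$, we have $\II(S;h)=\II(Y;h)\ge\II(Y;h\mid\tau)$. If $\tau$ is spread and $j\in J$, then $Y$ includes $F_j$. Averaging over $p$, with $j$ uniform, gives
\begin{equation}\label{eq:info}
\E_p\,\II(S;h)\ge\frac1K\,\E_\tau\,\sigma(\tau).
\end{equation}

\medskip\noindent\emph{Error.}
Draw an independent test example from $p$, and let $t$ be its level. With probability at least $1-\binom{s+1}2\frac3K\ge0.97$, the sequence $\tau$ is spread and $t\notin J$. Fix such $\tau$ and $t$. Level $j$ is used at most once among all $m+1$ examples, so the test example too may be generated from $V_t$. A uniform coset of $V_t$ has label $1$ with probability at most $\mu(V_K=Z)+1/\ell=o(1)$, by (P2). The conditional probability of a mistake is thus at least
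\[
\frac12\big(1-\E\,h(\gamma+V_t)\big)+\frac12\,\E\,h(\gamma'+V_t)-o(1)\ \ge\ \frac12-\frac{4\sigma(\tau)}{\log(1/\lambda)}-\frac{2s}\theta-o(1),
\]
where we used Lemma~\ref{lem:adv}. Here $2s/\theta=0.02$, and $0.97\cdot0.48>0.46$. So for large $n$, averaging and \eqref{eq:info} give
\[
\E\err_p(h)\ \ge\ 0.45-\frac{4K}{\log(1/\lambda)}\,\E_p\,\II(S;h).
\]
The class is therefore $(s,\xi)$-hard with $\xi=\log(1/\lambda)/(4K)\ge(\log q)/(4KC')$. This is at least $c_s\log n$ for some $c_s>0$ that depends only on $s$.
\end{proof}

\subsection{Direct Sum}\label{app:sum}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Let $p_1,\dots,p_r$ be independent random distributions that witness the hardness of the factors, and let $\bar p=\frac1r\sum_ip_i$. Both $\bar p$ and $p$ are realizable by the product. Let $S_i$ be the subsequence of $S$ in the $i$th domain, let $m_i$ be its length, and let $h_i$ be the restriction of $h=A(S)$ to that domain.

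Fix $p$, and let $Y$ record the domain of each example. Given $Y$ the sequences $S_i$ are independent, and given $m_i$ the sequence $S_i$ is independent of $Y$. As in the first direct sum theorem of \citet{NSY}, it follows that
\begin{equation}\label{eq:super}
\II(S;h)\ge\II(S_1,\dots,S_r;h\mid Y)\ge\sum_i\II(S_i;h_i\mid Y)\ge\sum_i\II(S_i;h_i\mid m_i).
\end{equation}

The variable $m_i$ is binomial with mean $mw/r\le s/100$, and it is independent of $p_1,\dots,p_r$. So $\Pr[m_i\le s]\ge0.99$. Condition on $m_i$ and on all $p_{i'}$ with $i'\ne i$. The remaining examples and the positions of all examples are then independent of $(p_i,S_i)$, and can be treated as internal randomness. Thus $S_i\mapsto h_i$ is a learning algorithm with sample size $m_i$ that does not depend on $p_i$. We apply hardness when $m_i\le s$, and nonnegativity of information otherwise. Averaging gives
\[
\E_{p_1,\dots,p_r}\,\II(S_i;h_i\mid m_i)\ \ge\ \xi\big(0.45\cdot0.99-\E\err_{p_i}(h_i)\big).
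\]
Now sum over $i$, and use \eqref{eq:super} and $\sum_i\err_{p_i}(h_i)=r\err_{\bar p}(h)$.
\end{proof}

\subsection{The Leading Constant}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
The class has VC dimension $d$ because $k\ge2d$. Let $N=k-d$ and $\rho=N/d$. We may assume that $\ln\rho\ge6$, since otherwise the bound is trivial. Take $m=\lfloor(N-1)\ln(\rho/\ln\rho)\rfloor$.

Choose the target set $T$ uniformly, and let $p_T$ be uniform on the $N$ points outside $T$, all labeled $0$. A consistent and proper algorithm outputs a $d$-element set $h$ that avoids the sample. Given $T$ and $h$, the sample has at most $(N-|h\setminus T|)^m$ possible values. Therefore
\begin{equation}\label{eq:avoid}
\II(S;h\mid T)\ge-m\,\E\log\Big(1-\frac{|h\setminus T|}N\Big)\ge\frac{m\log e}N\,\E|h\setminus T| .
\end{equation}

Let $U$ be the number of points outside $T$ that do not occur in $S$. Its mean is $u=N(1-1/N)^m\ge d\ln\rho$. Its variance is at most $u$, since $(1-2/N)^m\le(1-1/N)^{2m}$. By Chebyshev's inequality, $\Pr[U<u/2]\le4/u$. Given $S$, the set $T$ is independent of $h$ and is uniform among the $d$-element subsets of the $U+d$ unseen points. Hence
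\[
\frac{\E|h\cap T|}d=\E\,\frac d{U+d}\le\frac4u+\frac{2d}u\le\frac6{\ln\rho}.
\]
Since $N\ge\rho\ge1+\ln\rho$, we have $m/N\ge\ln(\rho/\ln\rho)-1$. Substituting both estimates in \eqref{eq:avoid} gives
\[
\II(S;h\mid T)\ge d\,(\log e)\,(\ln\rho-\ln\ln\rho-7).
\]
Some $p_T$ has information at least this average. As $\rho=k/d-1$, the theorem follows.
\end{proof}

\section{Miscellaneous}

Both of the following facts are standard. The first also appears in \citet{BMNSY}.

\begin{claim}\label{clm:fano}
Let $P,Q$ be distributions and let $\mathcal E$ be an event with $Q(\mathcal E)\le\eta$, where $0<\eta<1$. Then $P(\mathcal E)\le(\KL(P\|Q)+1)/\log(1/\eta)$.
\end{claim}

\begin{proof}
Apply data processing to the indicator of $\mathcal E$. Binary entropy is at most one, so $\KL(P\|Q)\ge P(\mathcal E)\log(1/\eta)-1$.
\end{proof}

\begin{claim}\label{clm:peel}
A set of flags with no $\delta$-dense subset can be partitioned into sets $R_1,\dots,R_K$ such that $\mu_0(R_j\mid F_{-j})<\delta$ for all $j$ and all values of $F_{-j}$.
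\end{claim}

\begin{proof}
Remove flags from the set in stages. While it is nonempty it is not $\delta$-dense, so there are $j$ and a value of $F_{-j}$ for which the remaining flags with that value have conditional measure in $(0,\delta)$. Move all those flags to $R_j$. Each pair $(j,F_{-j})$ is used at most once, and the claim follows.
\end{proof}

\end{document}
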